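\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}

\title{An Isotropic Gaussian Latent\\ Rolls Out Exactly Only If It Is Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composing an affine one-step mean gives the multi-step conditional mean.
We ask whether a nonlinear mean can do the same when the latent is isotropic and the noise is additive.
If isotropy means identity covariance, it can, at every horizon.
If it means a standard Gaussian marginal, the target of LeJEPA, it cannot: for nondegenerate noise, exactness at two steps forces a linear map.
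For noise covariance $\sigma^2I$ we find the loss.
Let $\rho^2=1-\sigma^2$, and let $\eta$ be the share of the variance of the one-step mean that is not linear.
The $K$-step rollout has excess risk at least $\rho^{2K}(1-\sqrt{1-\sigma^2\eta})^2$ per coordinate, in every dimension, and at $K=2$ this function is optimal.
The cause is an entropy inequality, which keeps the rollout from shrinking as fast as the conditional mean.
The same inequality prevents blow-up without any continuity assumption.
We determine the worst open-loop error at each horizon and show that it grows linearly.
For other noise covariances a dimension-free bound holds when the spectrum is narrow and can fail when it is wide.
\end{abstract}

\section{Introduction}

A next-latent predictor is trained on one step and then composed with itself.
\citet{wang2026} show that the composition is the multi-step conditional mean when the one-step mean is affine, a property they call closure.
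They give one quadratic map for which closure fails.
Separately, they observe that an isotropy penalty has no gradient in the transition weights.
A question lies between these observations.
If the latent is isotropic, can a nonlinear mean still close, and if it cannot, how much must it lose?

Consider a stationary latent in $\R^d$ with additive noise,
\begin{equation}
z_{t+1}=f(z_t)+\varepsilon_{t+1}.
\label{eq:model}
\end{equation}
The map $f$ is the exact minimizer of the one-step loss.
Write $f^{(K)}$ for its $K$-fold composition and $m_K(z)=\Ex[z_K\mid z_0=z]$.
The open-loop risk splits into the Bayes risk and a \emph{closure gap}:
\begin{equation}
\underbrace{\Ex|f^{(K)}(z_0)-z_K|^2}_{R_K}
=\underbrace{\Ex|m_K(z_0)-z_K|^2}_{R_K^\star}
+\underbrace{\Ex|f^{(K)}(z_0)-m_K(z_0)|^2}_{G_K}.
\label{eq:risks}
\end{equation}

Nonlinearity does not by itself open the gap.
Section~\ref{sec:product} gives a quadratic $f$ with identity latent covariance, spherical Gaussian noise, and $G_K=0$ for all $K$.
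A standard Gaussian marginal changes the answer.
With noise covariance $\sigma^2I$ and $\rho^2=1-\sigma^2$, we prove that every measurable $f$ compatible with that marginal satisfies
\begin{equation}
\Ex|m_K(z_0)|^2\;\le\;d\rho^{2K}\;\le\;\Ex|f^{(K)}(z_0)|^2.
\label{eq:sandwich}
\end{equation}
The left inequality is spectral, and for $K\ge2$ it is strict unless $f$ is linear.
The right inequality is entropic, and it is the main new step.
A nonlinear rollout is therefore always too long, in mean square, to be the conditional mean.

Section~\ref{sec:theory} proves the bounds, and Section~\ref{sec:examples} builds the latents that attain them.
The contributions are a converse to affine closure, its sharp quantitative form, the exact range of the pair $(R_K^\star,G_K)$, and a proof that dimension-free stability depends on the noise spectrum.

\section{Related work}

\paragraph{Next-embedding prediction.}
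\citet{balestriero2025} regularize embeddings toward a standard Gaussian.
\citet{klindt2026} take that constraint to hold exactly, as we do, and prove that in a linear Gaussian world the optimal encoder is linear.
Their tool is the Hermite expansion, and the left half of \eqref{eq:sandwich} is their argument applied to a transition.
That argument gives no information about $f^{(K)}$.
\citet{wang2026} compute $R_K$ for linear $f$ and call it the residual bill.
\citet{zhang2026} characterize affine transitions by a state-independent Jacobian.
Our criterion is the correctness of the forecast, and $f$ need not be continuous.

\paragraph{World models.}
The usual rollout bounds are geometric sums in a Lipschitz constant \citep{huang2026,arnez2026}, and \citet{arnez2026} point out that Gaussian regularization does not control that constant.
Our bounds do not contain it.
The closest model class is that of \citet{du2026}, whose transitions preserve a Gaussian exactly by construction.
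Without actions or a post-map, those transitions have the form in Proposition~\ref{prop:normal}.
They use entropy contraction to show that the sampled chain converges.
We study the same chain with its noise removed, which no longer preserves the Gaussian.
Our entropy accounting resembles that of \citet{ruelle1996} for dissipative maps.

\paragraph{Forecasting.}
The bias of the iterated forecast in a nonlinear autoregression is classical \citep{tong1990}.
\citet{andel1999} compare it with the least-squares forecast and show by example that the difference can be very large.
We know of no earlier lower bound on the difference in terms of nonlinearity alone.

\section{What a Gaussian marginal forces}
\label{sec:theory}

\subsection{Setup}

In \eqref{eq:model}, $f$ is Borel and the process is stationary with finite second moment.
The innovations are identically distributed and independent of the past, with mean zero and covariance $\Sigma$.
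Let $\gamma=\cN(0,I_d)$ and $Z\sim\gamma$.
We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\Ex|g(Z)|^2$.

Call the latent \emph{isotropic} if $z_t\sim\gamma$ and $0\prec\Sigma\prec I$.
The strict inequalities say that every direction is partly predictable and none is perfectly predictable.
Put $D=(I-\Sigma)^{1/2}$.
The noise is \emph{scalar} if $\Sigma=\sigma^2I$, so that $D=\rho I$ and $R_1=d\sigma^2$.

\begin{proposition}[Normal form]
\label{prop:normal}
An isotropic latent has $\varepsilon_t\sim\cN(0,\Sigma)$ and $f=DT$, where $T(Z)\sim\gamma$.
Conversely, every Borel map $T$ that preserves $\gamma$ defines an isotropic latent in this way.
\end{proposition}

\begin{proof}
If a sum of two independent real variables is Gaussian, then both are Gaussian \citep{cramer1936}.
Apply this to every projection of $f(z_0)+\varepsilon_1$ and match means and covariances.
The converse follows from $D^2+\Sigma=I$.
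\end{proof}

The class is large.
It contains every composition of maps that rotate some coordinates by angles depending on the others.
We measure nonlinearity by
\[
\eta=\frac1d\min_{A,c}\Ex|T(Z)-AZ-c|^2\in[0,1].
\]
Since $\Ex T(Z)=0$, the number $\eta d$ is the squared norm of the part of $T$ of Hermite degree at least two.

Let $Ug(z)=\Ex g(Dz+\varepsilon)$, and let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $D$.
By Mehler's formula, in an eigenbasis of $D$ the operator $U$ multiplies the Hermite polynomial of multi-index $\alpha$ by $\prod_i\rho_i^{\alpha_i}$.
In particular $U$ is a compact contraction of $L^2(\gamma)$.
The transition operator is $Pg=(Ug)\circ T$, and composition with $T$ is an isometry.
Hence
\begin{equation}
m_K=P^{K-1}f,
\qquad
R_K^\star=d-\|m_K\|^2,
\qquad
G_2=\|D(T\circ D-UT)\|^2.
\label{eq:basic}
\end{equation}

We also use the Donsker--Varadhan inequality \citep{dembo1998}: for probability measures $\nu,\pi$ and measurable $g\ge0$,
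\begin{equation}
\int g\,d\nu\le\KL(\nu\,\|\,\pi)+\log\int e^g\,d\pi.
\label{eq:dv}
\end{equation}

\subsection{Exact closure}

The qualitative converse needs less than isotropy.

\begin{theorem}[Converse to affine closure]
\label{thm:exact}
In \eqref{eq:model}, let $\varepsilon_t\sim\cN(0,\Sigma)$ with $\Sigma\succ0$.
Suppose that $\Ex e^{c|z_0|}<\infty$ for every $c>0$, and that $f(z_0)$ lies with positive probability in each Borel set of positive Lebesgue measure.
If $G_2=0$, then $f$ is affine almost everywhere.
In particular, an isotropic latent has $G_2=0$ if and only if $f(z)=DOz$ almost everywhere for an orthogonal matrix $O$.
\end{theorem}

\begin{proof}
Let $\pi$ be the law of $z_0$ and $\mu$ the law of $f(z_0)$.
Stationarity gives $\pi=\int\cN(y,\Sigma)\,\mu(dy)$.
By convexity of relative entropy,
\[
\KL(\cN(x,\Sigma)\,\|\,\pi)\le\tfrac12\int(x-y)^\top\Sigma^{-1}(x-y)\,\mu(dy)\le C(1+|x|^2).
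\]
Conditional Jensen gives $\Lambda(c):=\log\Ex e^{c|f(z_0)|}\le\log\Ex e^{c|z_1|}<\infty$.
Apply \eqref{eq:dv} with $g=c|f|$.
Then $\bar f(x)=\Ex f(x+\varepsilon)$ is defined for every $x$, and
\begin{equation}
|\bar f(x)|\le\frac{C(1+|x|^2)+\Lambda(c)}{c}\qquad\text{for every }c>0.
\label{eq:subquad}
\end{equation}

Now $m_2=\bar f\circ f$.
So $G_2=0$ says that $\bar f=f$ holds $\mu$-almost everywhere, and by hypothesis it then holds Lebesgue-almost everywhere.
It follows that $\bar f(x)=\Ex\bar f(x+\varepsilon)$ for all $x$.
Iterating gives $\bar f(x)=\Ex\bar f(x+\sqrt n\,\varepsilon)$.
Differentiate the Gaussian density twice:
\[
\nabla^2\bar f_i(x)=\frac1n\,\Ex\big[\bar f_i(x+\sqrt n\,\varepsilon)\,(\Sigma^{-1}\varepsilon\varepsilon^\top\Sigma^{-1}-\Sigma^{-1})\big].
\]
Letting $n\to\infty$ and using \eqref{eq:subquad} bounds this matrix by $C'/c$, with $C'$ independent of $c$.
So the Hessian vanishes and $\bar f$ is affine.

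An isotropic latent meets the hypotheses by Proposition~\ref{prop:normal}, and an affine map that preserves $\gamma$ is orthogonal.
For an orthogonal $T$, \eqref{eq:basic} gives $G_2=0$.
\end{proof}

The differentiation step is the standard proof of Liouville's theorem.
A version for encoders under a fixed affine predictor appears in \citet[Appendix~C]{visibility2026}.
The range hypothesis cannot be dropped: for spherical noise, $f(x,y)=(0,\sin x)$ has $f^{(2)}=m_2=0$.
Section~\ref{sec:product} shows that ``every $c$'' cannot be weakened to ``some $c$''.

\subsection{The size of the rollout}

A dimension-free statement needs a different argument.
For a random vector $X$, or for its law, let $H(X)=2\KL(\mathrm{law}(X)\,\|\,\gamma)$.
Put
\[
\psi(s)=s-1-\log s,\qquad L=-\log\det(I-\Sigma).
\]
The function $\psi$ is convex, decreases on $(0,1]$, and increases on $[1,\infty)$.

\begin{lemma}[Three entropy facts]
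\label{lem:entropy}
Let $H(X)<\infty$ and let $T$ preserve $\gamma$.
Then $M=\Ex XX^\top$ is finite and positive definite, and
\begin{enumerate}
\item[(a)] $H(T(X))\le H(X)$;
\item[(b)] $d\,\psi(\tr M/d)\le\tr\psi(M)\le H(X)$, and $\tr\psi(M)=H(X)$ for a centered Gaussian;
\item[(c)] $H(DX)=H(X)-\Ex[X^\top\Sigma X]+L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $X$ has a density, and \eqref{eq:dv} with $g(x)=|x|^2/4$ bounds its second moment.
Part (a) is data processing.
With $h$ the differential entropy, $H(X)=\Ex|X|^2-2h(X)+d\log2\pi$.
The maximum-entropy bound $2h(X)\le\log\det(2\pi eM)$ and convexity of $\psi$ give (b).
The identity $h(DX)=h(X)+\log\det D$ gives (c).
\end{proof}

For scalar noise let $\ell=-\log\rho^2$, and let $s_K\ge1$ solve $\psi(s_K)=\psi(\rho^{2K-2})$.
Then $s_K\sim K\ell$ as $K\to\infty$.
Direct substitution gives
\begin{equation}
\psi(\rho^2s)=\psi(s)-\sigma^2s+\ell.
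\label{eq:psi}
\end{equation}

\begin{theorem}[Entropy budget]
\label{thm:budget}
Let the latent be isotropic and put $\hat z_k=f^{(k)}(z_0)$.
For every $K\ge1$,
\begin{equation}
\frac1K\sum_{k=1}^K\Ex\big[\hat z_k^\top\Sigma(I-\Sigma)^{-1}\hat z_k\big]\le L.
\label{eq:budget}
\end{equation}
If the noise is scalar, then also
\begin{equation}
d\rho^{2K}\le\|f^{(K)}\|^2\le d\rho^2s_K.
\label{eq:size}
\end{equation}
\end{theorem}

\begin{proof}
Let $X_k=T(\hat z_k)$, so that $\hat z_{k+1}=DX_k$.
We have $H(\hat z_0)=0$.
By induction, Lemma~\ref{lem:entropy}(a) and (c) show that every $H(\hat z_k)$ is finite and
\begin{equation}
H(\hat z_{k+1})\le H(\hat z_k)-\Ex[X_k^\top\Sigma X_k]+L.
\label{eq:step}
\end{equation}
Sum over $k<K$, use $H(\hat z_K)\ge0$, and substitute $X_k=D^{-1}\hat z_{k+1}$.
This gives \eqref{eq:budget}.

For scalar noise we claim that $H(\hat z_k)\le d\,\psi(\rho^{2k})$.
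This holds at $k=0$.
Assume it at $k$, and let $t_k=\Ex|X_k|^2/d$.
Parts (a) and (b) give $\psi(t_k)\le\psi(\rho^{2k})$, which means
\[
\rho^{2k}\le t_k\le s_{k+1}.
\]
Insert the lower bound in \eqref{eq:step} and use \eqref{eq:psi}:
\[
H(\hat z_{k+1})\le d\big(\psi(\rho^{2k})-\sigma^2\rho^{2k}+\ell\big)=d\,\psi(\rho^{2k+2}).
\]
The claim follows.
Since $\|f^{(K)}\|^2=d\rho^2t_{K-1}$, so does \eqref{eq:size}.
\end{proof}

The mechanism is simple.
Dropping the noise confines the rollout to a set of small Gaussian measure.
The map $T$ can move that set but cannot reduce its measure.
So it can neither push the set deeper into the center nor throw it arbitrarily far into the tail.

\subsection{The price of nonlinearity}

For scalar noise, the residual bill of a linear isotropic latent is $B_K=d(1-\rho^{2K})$.

\begin{theorem}[Sharp closure gap]
\label{thm:gap}
Let the latent be isotropic with scalar noise, and put $\theta=\sqrt{1-\sigma^2\eta}$.
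For every $K\ge2$,
\begin{equation}
R_K^\star\ge B_K+d\rho^{2K}\sigma^2\eta,
\qquad
G_K\ge R_K-\Ex|\theta f^{(K)}(z_0)-z_K|^2\ge d\rho^{2K}(1-\theta)^2.
\label{eq:gap}
\end{equation}
Thus, at any single horizon $K\ge2$, each of $G_K=0$ and $R_K=B_K$ is equivalent to $f$ being linear almost everywhere.
At $K=2$ the lower bounds on $R_2^\star/d$ and $G_2/d$ are attained in the limit $d\to\infty$ by smooth maps, for every $\rho$ and every limiting value of $\eta$ in $(0,1)$.
\end{theorem}

\begin{proof}
The Hermite expansion gives $\|UT\|^2\le\rho^2(1-\eta)d+\rho^4\eta d=d\rho^2\theta^2$.
Hence $\|m_2\|=\rho\|UT\|\le\sqrt d\,\rho^2\theta$.
Each $m_k$ has mean zero, and $\|Pg\|=\|Ug\|\le\rho\|g\|$ for mean-zero $g$.
Therefore
\begin{equation}
\|m_K\|\le\theta\sqrt d\,\rho^K\le\theta\,\|f^{(K)}\|,
\label{eq:compare}
\end{equation}
where the second step is \eqref{eq:size}.
The first step and \eqref{eq:basic} give the bound on $R_K^\star$.

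Write $F=f^{(K)}$.
By \eqref{eq:compare} and Cauchy--Schwarz, $\langle F,m_K\rangle\le\theta\|F\|^2$.
The middle term of the second chain in \eqref{eq:gap} equals
\[
\|F-m_K\|^2-\|\theta F-m_K\|^2
=(1-\theta^2)\|F\|^2-2(1-\theta)\langle F,m_K\rangle
\ge(1-\theta)^2\|F\|^2.
\]
It is at most $G_K=\|F-m_K\|^2$, and $\|F\|^2\ge d\rho^{2K}$.
Attainment is proved in Section~\ref{sec:clifford}.
\end{proof}

The factor $\theta$ is determined by one-step data.
Multiplying the output of the rollout by $\theta$ strictly improves every nonlinear model in the class, at every horizon beyond the first.

The two sides of \eqref{eq:size} also determine all that can happen at a given one-step loss.

\begin{theorem}[The range of the two risks]
\label{thm:region}
Fix $\rho\in(0,1)$ and $K\ge2$.
For an isotropic latent with noise covariance $(1-\rho^2)I$, put $u=\sqrt{1-R_K^\star/d}$ and $\delta=\sqrt{G_K/d}$.
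Over all dimensions and all such latents, the pairs $(u,\delta)$ form a dense subset of
\begin{equation}
\big\{(u,\delta):\ 0\le u\le\rho^K,\quad \rho^K-u\le\delta\le\rho\sqrt{s_K}+u\big\}.
\label{eq:region}
\end{equation}
Consequently
\begin{equation}
1-\rho^{2K}\le\frac{R_K}{d}\le1+\rho^2s_K+2\rho^{K+1}\sqrt{s_K},
\label{eq:range}
\end{equation}
and neither end can be improved uniformly in $d$.
With $\kappa=\rho^2\ell/\sigma^2<1$, every such latent also satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^nR_k\le(1+\kappa)\,d.
\]
\end{theorem}

\begin{proof}
We have $u=\|m_K\|/\sqrt d$ and $\delta=\|f^{(K)}-m_K\|/\sqrt d$.
Membership in \eqref{eq:region} follows from \eqref{eq:size}, \eqref{eq:compare}, and the triangle inequality.
Density is proved in Section~\ref{sec:radial}.
On the region, $R_K/d=1-u^2+\delta^2$ takes both of its extremes at $u=\rho^K$, which gives \eqref{eq:range}.

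Finally, $R_k=d+\|f^{(k)}\|^2-2\langle f^{(k)},m_k\rangle$.
The inner product is at most $d\rho^{k+1}\sqrt{s_k}$ in absolute value, so it tends to zero.
By \eqref{eq:budget}, the averages of $\|f^{(k)}\|^2$ are at most $\kappa d$.
The bound $\kappa<1$ is $\log x<x-1$ at $x=\rho^{-2}$.
\end{proof}

The worst ratio $R_K/R_1$ is therefore asymptotic to $\kappa K$.
At the coefficient $\rho=0.9$ used by \citet{wang2026}, one finds $s_{16}\approx4.764$, and $R_{16}/R_1$ ranges from about $5.08$ to about $29.4$.
Their autoregression sits at the lower end.
On long-run average, the mean rollout always beats an independent draw from the marginal, whose risk is $2d$.

\subsection{Anisotropic noise}

Theorem~\ref{thm:exact} covers every $0\prec\Sigma\prec I$.
Its dimension-free form depends on the spectrum.

\begin{theorem}[Narrow and wide spectra]
\label{thm:aniso}
Let $a$ and $b$ be the largest and smallest eigenvalues of $I-\Sigma$.
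\begin{enumerate}
\item[(i)] If $a^2<b$, every isotropic latent satisfies
\[
\frac{G_2}{d}\ge\left(\frac{b\,(1-a)(b-a^2)}{2a\,(1-b)}\right)^{2}\eta^2.
\]
\item[(ii)] For every $b\in(0,1)$ and every $a<1$ sufficiently close to $1$, there is a sequence of isotropic latents with these extreme eigenvalues such that $d\to\infty$, $\liminf\eta\ge1/3$, and $G_2/d\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app:proofs}.
For (i), let $v_i^2$ and $c_i^2$ be the decreasing eigenvalues of the second-moment matrices of $T(DZ)$ and $UT(Z)$, with $v_i,c_i\ge0$.
Put $w_i=1/\rho_i-\rho_i>0$.

Lemma~\ref{lem:entropy} gives $\sum_i\psi(v_i^2)\le H(DZ)=\sum_i\psi(\rho_i^2)$.
The function $r\mapsto\psi(r^2)$ is convex and has slope $-2w_i$ at $\rho_i$.
Hence
\begin{equation}
\sum_iw_i(v_i-\rho_i)\ge0.
\label{eq:vside}
\end{equation}

Write $T(z)=Az+T_\perp(z)$, with $T_\perp$ of Hermite degree at least two.
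Its second-moment matrix is $I-AA^\top$, so $A$ is a contraction and $\tr(I-A^\top A)=\eta d$.
On degrees at least two, $U$ has norm $a$.
So the second-moment matrix of $UT(Z)$ is at most
\[
AD^2A^\top+a^2(I-AA^\top)=a^2I+A(D^2-a^2I)A^\top.
\]
Conjugating the positive matrix $D^2-a^2I$ by a contraction cannot raise any of its ordered eigenvalues.
Thus $c_i\le\rho_i$, and
\[
\sum_i(\rho_i^2-c_i^2)\ge\tr\big[(D^2-a^2I)(I-A^\top A)\big]\ge(b-a^2)\eta d.
\]
Combine this with \eqref{eq:vside} and $w_i/\rho_i\ge(1-a)/a$:
\begin{equation}
\sum_iw_i(v_i-c_i)\ge\sum_i\frac{w_i}{2\rho_i}(\rho_i^2-c_i^2)\ge\frac{(1-a)(b-a^2)}{2a}\,\eta d.
\label{eq:weighted}
\end{equation}

The $v_i$ and $c_i$ are the singular values of the operators $x\mapsto x^\top(T\circ D)$ and $x\mapsto x^\top UT$ from $\R^d$ to $L^2(\gamma)$.
The Hilbert--Schmidt distance between two operators is at least the Euclidean distance between their ordered singular values \citep{mirsky1960}.
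By \eqref{eq:basic}, $G_2\ge b\sum_i(v_i-c_i)^2$.
Apply Cauchy--Schwarz to \eqref{eq:weighted}, using $\sum_iw_i^2\le d(1-b)^2/b$.
\end{proof}

At $a=b=\rho^2$, the bound in (i) is $\rho^4\sigma^4\eta^2/4$.
This is the leading term, as $\eta\to0$, of the sharp bound in Theorem~\ref{thm:gap}.

\section{Examples}
\label{sec:examples}

Each example below has Gaussian noise of covariance $\sigma^2I$ and is analyzed in closed form.

\subsection{A product feature, where identity covariance is not enough}
\label{sec:product}

Take $d=3$, $0<\alpha<\rho$, and
\[
f(x,y,w)=(\rho x,\ \rho y,\ \alpha w+\beta xy).
\]
In the stationary solution, $x_t$ and $y_t$ are independent Gaussian autoregressions of unit variance, and
\[
w_t=\sum_{j\ge0}\alpha^j\big(\beta x_{t-1-j}\,y_{t-1-j}+\varepsilon_{t-j,3}\big).
\]
This variable has mean zero and variance $\sigma^2/(1-\alpha^2)+C\beta^2$, with $C>0$.
The first term is below $1$, so some $\beta>0$ makes the variance equal to $1$.
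The symmetry $(x,y)\mapsto(-x,-y)$ shows that $w_t$ is uncorrelated with $x_t$ and $y_t$.
So the latent has covariance $I$, and the covariance penalty of \citet{wang2026} is zero.

Every $g$ in the span of $x,y,w,xy$ satisfies $\Ex g(z+\varepsilon)=g(z)$, and $g\circ f$ lies in the same span.
Induction gives $m_K=f^{(K)}$ for all $K$.

The map $f$ is a diffeomorphism and the stationary density is positive, so the range hypothesis of Theorem~\ref{thm:exact} holds.
The terms in parentheses have a common finite exponential moment, so by convexity $w_t$ has one too.
The only hypothesis that fails is finiteness of all exponential moments.

\subsection{A conditional rotation, where the gap bound is attained}
\label{sec:clifford}

Let $x\in\R^{2^n}$, $y\in\R^n$, and $d=2^n+n$.
Let $\Gamma_1,\dots,\Gamma_n$ be anticommuting, skew-symmetric, orthogonal matrices of size $2^n$.
Left multiplication by the generators of the real Clifford algebra with $e_i^2=-1$ provides them.
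Put $\Gamma(y)=n^{-1/2}\sum_iy_i\Gamma_i$, so that $\Gamma(y)^\top\Gamma(y)=(|y|^2/n)I$.
For $\lambda>0$, define
\[
T(x,y)=\left(\frac{(I+\lambda\Gamma(y))\,x}{\sqrt{1+\lambda^2|y|^2/n}},\ y\right),
\qquad
Q(x,y)=\big((I+\lambda\Gamma(y))\,x,\ 0\big).
\]
The map $T$ is smooth and acts orthogonally on $x$ for each $y$, so it preserves $\gamma$.
It is a coupling of the kind characterized by \citet{du2026}.

For $r\in\{1,\rho\}$, let $c_r=(1+\lambda^2r^2)^{-1/2}$.
Since $|y|^2/n\to1$ in $L^1$ as $n\to\infty$,
\[
\|T(r\,\cdot)-c_rQ(r\,\cdot)\|^2
=r^2n+r^2\,2^n\,\Ex\Big(1-c_r\sqrt{1+\lambda^2r^2|y|^2/n}\Big)^2=o(d).
\]
The term $\Gamma(y)x$ has Hermite degree two and squared norm $2^n$.
Hence $\eta\to\eta_0=\lambda^2/(1+\lambda^2)$, which can be any number in $(0,1)$.

The polynomial $Q$ is multilinear, so $UQ=Q(\rho\,\cdot)$, and this has squared norm $2^n\rho^2/c_\rho^2$.
By \eqref{eq:basic},
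\[
\frac{\|m_2\|^2}{d}\to\rho^4\,\frac{c_1^2}{c_\rho^2},
\qquad
\frac{G_2}{d}\to\rho^4\Big(1-\frac{c_1}{c_\rho}\Big)^2,
\qquad
\frac{c_1^2}{c_\rho^2}=\frac{1+\lambda^2\rho^2}{1+\lambda^2}=1-\sigma^2\eta_0.
\]
These are the bounds of Theorem~\ref{thm:gap} at $K=2$.

\subsection{Radial maps, where the whole range is filled}
\label{sec:radial}

Write $q=|z|^2/d$, and let $F_d$ be its distribution function under $\gamma$.
Define $q^*$ by $F_d(q^*)=1-F_d(q)$.
The map $V(z)=\sqrt{q^*/q}\,z$, with $V(0)=0$, exchanges inner and outer spheres and preserves $\gamma$.

For $s\ne1$, let $\bar s$ be the other solution of $\psi(\bar s)=\psi(s)$, and set $\bar1=1$.
By Cram\'er's large deviation theorem \citep{dembo1998}, the tail of $q$ beyond $s\ne1$ has probability $\exp(-d\psi(s)/2+o(d))$.
The map $q\mapsto q^*$ is monotone and $s\mapsto\bar s$ is continuous.
It follows that $q^*\to\bar s$ whenever $q\to s>0$ and $d\to\infty$.

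\paragraph{The lower boundary.}
Fix $u\in[0,\rho^K]$ and write $u=\rho^K\alpha^{K-1}$ with $\alpha\in[0,1]$.
Let $\chi$ be a periodic function with values $\pm1$ and mean $\alpha$.
The shell $S=\{|q-1|<d^{-1/4}\}$ has $\gamma(S)\to1$.
Put $T(z)=\chi(Nq)\,z$ on $S$ and $T(z)=z$ elsewhere.
This map preserves $\gamma$.

At fixed $d$, $T$ converges weakly in $L^2(\gamma)$ to $(\alpha1_S+1_{S^c})z$ as $N\to\infty$.
Because $U$ is compact, we can choose $N=N(d)$ so that $\|UT-\alpha\rho z\|=o(\sqrt d)$.
Composing with $T$ gives $\|PT-\alpha\rho T\|=o(\sqrt d)$.
Since $m_K=\rho P^{K-1}T$,
\begin{equation}
\|m_K-uT\|=o(\sqrt d).
\label{eq:mk}
\end{equation}
For large $d$, a rollout started in $S$ leaves $S$ after one step and does not return.
So $f^{(K)}=\rho^KT$ on $S$, while $|f^{(K)}(z)|=\rho^K|z|$ everywhere.
Therefore $\delta\to\rho^K-u$.

\paragraph{The upper boundary.}
Choose $t$ with $\rho^{2K-2}<t<\rho^{2K-4}$, and let $E=\{q<t\}\cup\{q>t^*\}$.
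This set is invariant under $V$ and is disjoint from $S$ for large $d$.
Redefine $T$ as $-V$ on $E$.
The new map preserves $\gamma$.
It differs from the old one by $o(\sqrt d)$ in norm, because $\gamma(E)\to0$ and $\Ex|Z|^4\le3d^2$.
So the derivation of \eqref{eq:mk} still applies.

For $z\in S$ and large $d$, the points $\rho^kT(z)$ avoid $S\cup E$ when $1\le k\le K-2$, and $\rho^{K-1}T(z)$ lies in $E$.
Hence, uniformly on $S$,
\[
f^{(K)}(z)=-\rho\,V(\rho^{K-1}T(z))=-\big(\rho\sqrt{s_K}+o(1)\big)T(z).
\]
This gives $\liminf\delta\ge\rho\sqrt{s_K}+u$.
The upper bound already proved gives convergence.

\paragraph{The interior.}
A direct sum of independent latents averages $u^2$ and $\delta^2$ with weights proportional to dimension.
Sums of copies of the two constructions therefore approach every $\delta$ between the boundaries, at the same $u$.
This completes the proof of Theorem~\ref{thm:region}.

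\paragraph{The budget.}
Take $T=V$.
For fixed $k$ and $d\to\infty$, $|\hat z_k|^2/d$ converges in probability to $q_k$, where $q_0=1$ and $q_{k+1}=\rho^2\bar q_k$.
By \eqref{eq:psi},
\[
\psi(q_{k+1})=\psi(q_k)-\sigma^2\bar q_k+\ell.
\]
If $q_k\le1$, then $\bar q_k\ge\psi(\bar q_k)=\psi(q_k)$.
If $q_k>1$, then $q_{k+1}<1$.
In both cases $\psi(q_{k+2})\le\rho^2\psi(q_k)+2\ell$, so $\psi(q_k)$ is bounded.
Summing the display gives $K^{-1}\sum_{k=1}^Kq_k\to\kappa$.
By Fatou's lemma, $L$ in \eqref{eq:budget} cannot be replaced by $cL$ with $c<1$ uniformly in $d$ and $K$.

\section{Discussion}

The theorems are consistent with the zero gradient found by \citet{wang2026}.
The penalty does not act on the predictor.
The marginal it aims at restricts which transitions can occur, and that restriction controls the rollout.

Exact preservation of the Gaussian matters for the quantitative bounds.
In high dimension, $\hat z_1$ lies near radius $\rho\sqrt d$, where $\gamma$ has exponentially small mass.
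Changing $f$ there barely changes the one-step data and can change $f^{(2)}$ completely.
So a small regularizer on a finite sample does not certify our bounds.
They do hold at every parameter value of an architecture of the form $DT$, measured against that model's own kernel.

Independence of the noise also matters.
Let $g$ be a nonzero continuous even function on $\R$, with $|g|\le1$, $\Ex g(Z)=0$, and $g=0$ on $[-1,1]$.
The kernel $(1+\frac12g(z)\operatorname{sgn}z')\,\gamma(dz')$ preserves $\gamma$.
Its mean $f=g/\sqrt{2\pi}$ is nonlinear, yet $f^{(K)}=m_K=0$ for all $K\ge2$.

The sharpness statements are limits in the dimension, and the maps in Section~\ref{sec:radial} and Appendix~\ref{app:proofs} are not continuous.
We have not found the best dependence on $\eta$ for $K\ge3$.
Nor have we located the boundary between the two cases of Theorem~\ref{thm:aniso}.

\section{Conclusion}

For an isotropic Gaussian latent with additive noise, affine closure has a converse, and two steps suffice to test it.
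With scalar noise, the linear residual bill is the smallest possible open-loop error.
A nonlinear mean adds both to the Bayes risk and to the closure gap, and shrinking the rollout recovers a guaranteed part of the gap.
The entropy inequality behind this loss also limits the worst error to linear growth in the horizon.

\appendix
\section{Proof details}
\label{app:proofs}

This appendix proves Theorem~\ref{thm:aniso}(ii).
By \eqref{eq:basic}, closure asks $T$ to carry $DZ$ to $UT(Z)$, which requires $H(UT(Z))\le H(DZ)$.
We first find a nonlinear map in three dimensions for which this inequality is strict.
We then take many copies and redefine the map on a set of small Gaussian measure.
The second step adapts the typical-set method for converting states under Gibbs-preserving operations \citep{brandao2013}.

\subsection{A map with entropy to spare}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.
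For $x\ne0$, put $\omega(x)=2\Phi(|x|)-1$ and $\tau(x)=\Phi^{-1}(\omega(x))$.
If $X\sim\cN(0,1)$, then $\omega(X)$ is uniform on $(0,1)$ and $\tau(X)\sim\cN(0,1)$.
So the map
\[
T_0(x,w,y)=
\begin{cases}
(\tau(x),w,y),&x>0,\\
(\tau(x),y,w),&x<0,
\end{cases}
\]
extended by zero on $\{x=0\}$, preserves $\gamma$.
Fix $b\in(0,1)$, and take $D=\diag(r,r,\beta)$ with $\beta=\sqrt b$ and $\max(\beta,2^{-1/2})<r<1$.
We claim that
\begin{equation}
H(UT_0(Z))<\psi(b)\le H(DZ)\qquad\text{for all $r$ close enough to $1$.}
\label{eq:seed}
\end{equation}
The second inequality holds because $H(DZ)=2\psi(r^2)+\psi(b)$.

For the first, let $\tau_r(x)=\Ex\tau(rx+\sqrt{1-r^2}\,X)$ and $p=\Phi(rx/\sqrt{1-r^2})$.
Then
\[
UT_0(x,w,y)=\left(\tau_r(x),\ M_r(x)\begin{pmatrix}w\\y\end{pmatrix}\right),
\qquad
M_r(x)=\begin{pmatrix}pr&(1-p)\beta\\(1-p)r&p\beta\end{pmatrix}.
\]
Here $\det M_r=r\beta(2p-1)$ and $\tr M_rM_r^\top\le2$.
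Since $r>2^{-1/2}$, we also have $|2p-1|\ge\omega(x)$.
The function $\log\omega$ is integrable under the Gaussian law.

\paragraph{The first coordinate.}
The function $J=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$, with $J(0)=0$.
For $x>0$ and $v=\Phi(-x)$,
\[
\tau'(x)=\frac{2\varphi(x)}{\varphi(\tau(x))}=\frac{2J(v)}{J(2v)}\ge1.
\]
The first equality also gives $\Ex\log\tau'(|X|)=\log2$.

Thus $\tau(x)-|x|$ is a nondecreasing function of $|x|$.
Gaussian smoothing preserves this property, because $|m+sX|$ increases stochastically with $|m|$.
The smoothing of $|x|$ has derivative $r(2p-1)$.
Hence $\tau_r$ is even, and $\tau_r'(x)\ge\omega(x)/\sqrt2>0$ for $x>0$.
Since $\tau$ is smooth away from $0$ and lies in $L^2(\gamma)$, we have $\tau_r'(x)\to\tau'(x)$ at each $x>0$ as $r\to1$.

A change of variables gives
\[
H(\tau_r(X))=2\log2+\Ex\tau_r(X)^2-1-2\,\Ex\log\tau_r'(|X|).
\]
Here $\Ex\tau_r(X)^2\le1$, and Fatou's lemma gives $\liminf_{r\to1}\Ex\log\tau_r'(|X|)\ge\log2$.
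So $H(\tau_r(X))\to0$.

\paragraph{The other two coordinates.}
The value $\tau_r(X)$ determines $|X|$ and is independent of the sign of $X$.
Given $|X|=x$, the last two coordinates have law
\[
\nu_{r,x}=\tfrac12\,\cN\big(0,M_r(x)M_r(x)^\top\big)+\tfrac12\,\cN\big(0,M_r(-x)M_r(-x)^\top\big).
\]
The chain rule for relative entropy gives
\[
H(UT_0(Z))=H(\tau_r(X))+\Ex H(\nu_{r,|X|}).
\]
By convexity and Lemma~\ref{lem:entropy}(b), $H(\nu_{r,x})\le-2\log(\beta\omega(x)/\sqrt2)$, which is integrable.
As $r\to1$, the two covariances tend to $\diag(1,b)$ and $\diag(b,1)$.
The relative entropy of such a mixture is continuous in its positive definite covariances.
By dominated convergence,
\[
\Ex H(\nu_{r,|X|})\to H\Big(\tfrac12\,\cN(0,\diag(1,b))+\tfrac12\,\cN(0,\diag(b,1))\Big)<\psi(b).
\]
The last step is strict convexity, since the two components are distinct and each has $H=\psi(b)$.
This proves \eqref{eq:seed}.

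\subsection{Redefining the map where the rollout lands}

Fix $r$ as in \eqref{eq:seed} and put $a=r^2$.
Let $d=3n$, and let $D$ and $T_0$ act on each of the $n$ blocks.
Put $g(y)=(UT_0)(D^{-1}y)$.
Let $\mu$ be the law of $DZ$, and let $\nu$ be the law of $g(DZ)=UT_0(Z)$.
Both are products over the blocks.
By \eqref{eq:seed}, there is a constant $c$, independent of $n$, with
\[
\tfrac1n\KL(\nu\,\|\,\gamma)<c<\tfrac1n\KL(\mu\,\|\,\gamma).
\]

Both laws have second moment at most $ad$.
So the ball $C=\{|y|^2\le(1+a)d/2\}$ satisfies $\mu(C)\to1$, $\nu(C)\to1$, and $\gamma(C)\to0$.
Define the disjoint sets
\[
E_1=\Big\{y\in C:\ g(y)\in C,\ \ \frac{d\mu}{d\gamma}(y)\ge e^{nc},\ \ \frac{d\nu}{d\gamma}(g(y))\le e^{nc}\Big\},
\qquad
E_0=C^c\cap T_0^{-1}(C^c).
\]
The law of large numbers for the two log-densities gives $\mu(E_1)\to1$.
Also $\gamma(E_0)\ge1-2\gamma(C)\to1$.

Set $T=g$ on $E_1$ and $T=T_0$ on $E_0$.
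For every Borel set $W$,
\begin{align*}
\gamma(E_1\cap g^{-1}W)
&\le e^{-nc}\mu(E_1\cap g^{-1}W)
\le e^{-nc}\,\nu\Big(W\cap C\cap\Big\{\frac{d\nu}{d\gamma}\le e^{nc}\Big\}\Big)
\le\gamma(W\cap C),\\
\gamma(E_0\cap T_0^{-1}W)&\le\gamma(W\setminus C).
\end{align*}
So the image under $T$ of $\gamma$ restricted to $E_0\cup E_1$ is dominated by $\gamma$.
The difference is a measure with the same mass as the complement of $E_0\cup E_1$.
An atomless finite Borel measure on $\R^d$ can be pushed by a Borel map onto any Borel measure of equal mass.
Use such a map to define $T$ on the complement.
Now $T$ preserves $\gamma$ exactly, and $f=DT$ defines an isotropic latent.

The maps $T$ and $T_0$ both preserve $\gamma$ and agree on $E_0$.
Since $\Ex|Z|^4\le3d^2$, Cauchy--Schwarz gives $\|T-T_0\|=o(\sqrt d)$.
It follows that $\|UT-UT_0\|=o(\sqrt d)$.
One third of the coordinates of $T_0$ are even functions with mean zero and variance one, and these are orthogonal to all affine functions.
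Hence $\liminf\eta\ge1/3$.

Finally,
\[
\|T\circ D-UT_0\|^2=\int_{E_1^c}|T-g|^2\,d\mu.
\]
Under $\mu$, the variables $|g|^2/d$ are uniformly integrable in $n$, being averages of identically distributed integrable terms.
So are the variables $|T|^2/d$.
Indeed $d\mu/d\gamma\le b^{-d/2}$, and the Chernoff bound gives
\[
\mu(|T|^2>sd)\le b^{-d/2}\,\gamma(|z|^2>sd)\le\exp\!\big(-\tfrac d2\,(\psi(s)+\log b)\big),\qquad s>1.
\]
Since $\mu(E_1^c)\to0$, the integral is $o(d)$.
Thus $\|T\circ D-UT\|=o(\sqrt d)$, and \eqref{eq:basic} gives $G_2/d\to0$. \qed

\end{document}
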